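# Efficient Autoencoders for Nonlinear Factor Models: Exact Risk and the Number of Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, model by model and with the exact constant, how well the common component of an $N\times T$ nonlinear factor model can be recovered. With pervasive factors and Gaussian white noise, the smallest risk of an estimator that commutes with rotations of the cross-section is asymptotically $\sigma^2(K/N+r_T/T)$. Here $K$ is the intrinsic dimension of the common component and $r_T$ is its effective number of linear factors. This holds whenever the smoothness $\beta$ exceeds $\max(1,K/2)$. A polynomial-time autoencoder attains the bound without knowing $K$, $\beta$ or $\sigma$. Given a bound on the noise level, it retains the rate under dependent sub-Gaussian noise. If $1<\beta\le K/2$, no estimator attains the bound uniformly. Without pervasiveness, a Bayesian autoencoder matches an oracle who knows the law of the common component up to rotation and faces vanishingly more noise.

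**Key words:** Nonlinear Factors, Autoencoders, Efficiency Bound, Number of Factors, Adaptation, Shrinkage

## 1 Introduction

An autoencoder (AE) compresses each observation into a short code and rebuilds the observation from that code. With linear layers it performs principal component analysis (PCA; Baldi and Hornik, 1989), whose accuracy in linear factor models is known exactly. With $K$ strong factors, $N$ series, $T$ periods and white noise of variance $\sigma^2$, the estimated common component has average asymptotic variance $\sigma^2(K/N+K/T)$ (Bai, 2003).

For nonlinear factor models, the available guarantees are worst-case rates. Shen and Xiu (2024) bound the error of a deep AE by $N^{-1}+T^{-2\beta/(2\beta+K)}$, up to logarithms, when the loading functions have smoothness $\beta$. They also observe that $(K,\beta)$ depends on how the model is written. The Kolmogorov–Arnold theorem rewrites any model with one factor, at a cost in smoothness. Conversely, adding a factor can raise the smoothness and improve the bound. They leave open what the number of factors should mean and how to justify its selection.

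These observations raise a more basic question. For a given data-generating process (DGP), how well can the common component be recovered, and can a single procedure reach that limit? We show that the limit is

$$\mathcal E=\sigma^2\Big(\frac KN+\frac{r_T}{T}\Big),\qquad r_T=\sum_j\frac{T\lambda_j}{\sigma^2+T\lambda_j},\tag{1}$$

where $N\lambda_j$ are the eigenvalues of the second-moment matrix of the common component. The two occurrences of $K$ in the linear formula thus separate. Estimating the factors costs the intrinsic dimension, while estimating the loadings costs the effective number of linear factors. Smoothness does not appear in the formula. It determines whether the formula can be attained.

We make three contributions. First, on estimation, we construct a polynomial-time AE that selects $K$ consistently and attains (1) for pervasive models with $\beta>\max(1,K/2)$. Its error is never of larger order than the worst-case rate, and it can be smaller by a power of $T$. Its rate guarantee allows serially dependent factors and the dependent sub-Gaussian noise considered by Shen and Xiu (2024).

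Second, on optimality, we prove that (1) is a lower bound at each such DGP, even for an oracle who knows the law of the common component up to rotation. We also prove that the threshold $K/2$ is sharp.

Third, we remove pervasiveness. A Bayesian AE matches the oracle for every DGP with $\beta>K/2$, including those with weak or unidentified factors.

The closest work on nonlinear factor models is that of Shen and Xiu (2024) and Feng (2023). Feng's local PCA attains the optimal worst-case rate in the uniform norm. Agarwal et al. (2021) study ordinary PCA in such models. Liu et al. (2024) analyze the chart AEs of Schonsheck et al. (2019), and Lee et al. (2026) prove Bayes consistency of an AE for two specific geometries. Both analyses train on clean data. Sharp results are known for linear or spectrally specified signals (Gavish and Donoho, 2017; Troiani et al., 2022; Zhong et al., 2022). To our knowledge, no earlier result identifies the optimal risk of an individual nonparametric factor model.

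Our construction draws on several literatures. We estimate dimension by local PCA (Little et al., 2017) and fit local polynomials over tangent planes (Aamari and Levrard, 2019). The decoder combines projection on a sieve, as in Fan et al. (2016), with the shrinkage of Efron and Morris (1972). Matsuda (2024) uses this shrinkage for nonparametric adaptation, and Wu (2024) uses singular value shrinkage in manifold denoising. The quantity $r_T$ is the effective dimension of kernel regression (Zhang, 2005). Our control of data reuse follows the description-length principle of Dwork et al. (2015). Comparison with an oracle who knows the truth up to a symmetry follows Orlitsky and Suresh (2015). The Bayesian result combines a coding bound in the style of Yang and Barron (1999) with an identity of Verdú (2010).

Section 2 describes the model and the AE. Section 3 states and discusses the results, and Section 4 concludes. All proofs are in the appendix.

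**Notation:** We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The $t$th column of $A$ is $A_t$, and $\lfloor\beta\rfloor$ is the largest integer strictly below $\beta$. The numbers $K$, $\beta$ and $B\ge2$ are fixed, while $N\to\infty$ with $N^{1/B}\le T\le N^B$. Positive constants $c,C$ depend only on $(K,\beta,B)$. All $o(\cdot)$ terms are deterministic and uniform over the DGPs under consideration, which may change with $N$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is uniformly $O(N^{-D})$ for every $D$.

## 2 Model Setup

### 2.1 Nonlinear Factor Model

We observe the $N\times T$ matrix $X$ with columns

$$X_t=X_t^\star+U_t=\varphi(F_t)+U_t,\qquad F_t\in[0,1]^K.\tag{2}$$

Put $g=\varphi/\sqrt N$. The loss of an estimator is $\mathrm{MSE}(\widehat X)=\|\widehat X-X^\star\|_F^2/(NT)$.

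**Assumption 1 (Noise).** *Given $F=(F_t)$, we have $\operatorname{vec}(U)=\Sigma^{1/2}\xi$ with $\|\Sigma\|\le B$. The entries of $\xi$ are independent, with mean zero, variance one and sub-Gaussian norm at most $B$.*

We call the noise *serially uncorrelated* if $\mathbb E[U^\top U\mid F]=N\sigma^2I_T$. This allows cross-sectional dependence and different variances across series. We call it *white* if $\Sigma=\sigma^2I$. Throughout, $\sigma^2\in[1/B,B]$.

**Assumption 2 (Smoothness).** *The partial derivatives of $g:[0,1]^K\to\mathbb R^N$ of order at most $\lfloor\beta\rfloor$ have Euclidean norm at most $B$. Those of order $\lfloor\beta\rfloor$ are Hölder continuous in that norm, with exponent $\beta-\lfloor\beta\rfloor$ and constant $B$.*

This asks for smoothness on average over the series. It holds if every $\varphi_i$ lies in a Hölder ball of radius $B$.

**Assumption 3 (Factors).** *We use one of two conditions.*

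*(a) Every axis-parallel cube in $[0,1]^K$ with side at least $(\log N)^{-2}$ contains a fraction of the $F_t$ between $1/(2B)$ and $2B$ times its volume.*

*(b) The $F_t$ are i.i.d. with a $B$-Lipschitz density $p$ taking values in $[1/B,B]$.*

Condition (a) concerns only the realized factors, so it allows serial dependence. By the Vapnik–Chervonenkis inequality, (b) implies (a) w.o.p.

**Assumption 4 (Pervasiveness).** *For all $x,x'$, we have $\|g(x)-g(x')\|\ge\|x-x'\|/B$.*

For linear loadings this is the usual strong-factor condition. For $\beta>1$ it follows from the pervasiveness assumption of Shen and Xiu (2024) with $L\asymp N$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E[X_t^\star X_t^{\star\top}]/N$, and let $\bar\lambda_j$ be those of $X^\star X^{\star\top}/(NT)$. Define

$$r_m=\sum_j\frac{m\lambda_j}{\sigma^2+m\lambda_j},\qquad \bar r_m=\sum_j\frac{m\bar\lambda_j}{\sigma^2+m\bar\lambda_j}.$$

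Optimality at a single DGP needs a benchmark that excludes simply guessing $\varphi$. For Gaussian white noise and i.i.d. factors, we define the *oracle risk*

$$\mathcal R(\sigma^2)=\inf_{\widehat X}\int\mathbb E_{O\varphi}\,\mathrm{MSE}(\widehat X)\,dO,\tag{3}$$

where $O$ is uniformly distributed on the $N\times N$ orthogonal group. The infimum covers all estimators, including those that depend on $\varphi$, $p$ and $\sigma$. The oracle therefore knows everything about the DGP except its orientation.

An estimator is *equivariant* if $\widehat X(OX)=O\widehat X(X)$ for every $O$. Its risk is constant over rotations, so it is at least $\mathcal R(\sigma^2)$ at the given DGP. Any other estimator can improve on $\mathcal R(\sigma^2)$ for special orientations only by doing worse for others.

### 2.2 The Autoencoder and Its Architecture

Our encoder returns a chart label and $\widehat K$ real coordinates. The decoder has a piecewise polynomial hidden layer, shared by all series, followed by a linear output layer. Set

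$$n=\min(N,T),\qquad \eta=\frac1{\log N},\qquad \tau=\frac1{\log\log N},\qquad \rho=\frac{\tau^{-8}}{\sqrt N}.$$

Draw independent uniform variables $u_{t\ell},u'_{tk}\in[0,1]$, independently of the data.

1. **Pilot.** Let $\check P$ project onto the left singular vectors of $X$ with singular values above $\sqrt{NT}\,n^{-1/4}$. Put $y_t=\check PX_t/\sqrt N$ and $\widehat\sigma^2=\|(I-\check P)X\|_F^2/(NT)$.

2. **Charts.** Greedily choose a maximal set $\mathcal L\subset[T]$ of centers whose $y_\ell$ are more than $\eta$ apart. Let $\mathcal N_\ell=\{t:\|y_t-y_\ell\|\le\eta\}$. Let $V_\ell$ collect the left singular vectors of $|\mathcal N_\ell|^{-1/2}(y_t-y_\ell)_{t\in\mathcal N_\ell}$ with singular values above $\tau\eta$. Their number is $\widehat K$.

3. **Encoder.** The code of period $t$ is
$$\ell(t)=\arg\min_{\ell\in\mathcal L}\{\|y_t-y_\ell\|+\eta u_{t\ell}\},\qquad z_t=V_{\ell(t)}^\top X_t/\sqrt N.$$

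4. **Hidden layer.** Round the code at random: $\tilde z_{tk}=\rho\operatorname{floor}(z_{tk}/\rho+u'_{tk})$. Partition $\mathbb R^{\widehat K}$ into cubes of side $h=N^{-1/\widehat K}\log^4N$. A *cell* consists of the periods that share a label and whose $\tilde z_t$ share a cube. The features are the indicators of nonempty cells times the monomials in $\tilde z_t$ of degree at most $\widehat K$. Let $Q\in\mathbb R^{T\times M}$ be an orthonormal basis of their span.

5. **Output layer.** Let $\mathcal S_v$ replace each singular value $s$ of a matrix by $(s-Nv/s)_+$. With $\widehat v=(1+\tau)\widehat\sigma^2$ and $\widehat P_t=V_{\ell(t)}V_{\ell(t)}^\top$, return
$$\widehat X_t=\sqrt N\,V_{\ell(t)}z_t+(I-\widehat P_t)\big[\mathcal S_{\widehat v}(XQ)Q^\top\big]_t.\tag{4}$$

We return zero if the $V_\ell$ lack a common positive number of columns, or if there are more than $N$ features. Signs and ties in $V_\ell$ are fixed through the right singular vectors. The procedure is then equivariant and runs in polynomial time.

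The output layer pools the $N$ series to learn which combinations of features matter. The random rounding limits what $Q$ reveals about the noise, so the same data can train both encoder and decoder.

## 3 Main Theoretical Results

### 3.1 Recovery of the Common Components

Let $P_t$ project onto the column space of the Jacobian of $\varphi$ at $F_t$. Put $\kappa=T^{-1}\sum_t\mathbb E[\|P_tU_t\|^2\mid F]$, which equals $K\sigma^2$ under white noise.

**Theorem 1.** *Suppose Assumptions 1, 2, 3(a) and 4 hold with $\beta>\max(1,K/2)$. Then, w.o.p., $\widehat K=K$ and the following bounds hold.*

*(i) If the noise is serially uncorrelated,*
$$\mathrm{MSE}(\widehat X)\le\frac{\kappa+o(1)}N+(1+o(1))\frac{\sigma^2\bar r_T}T.$$

*(ii) For general $\Sigma$, if $\widehat\sigma^2$ is replaced by a given number $\sigma^2\ge\|\Sigma\|$,*
$$\mathrm{MSE}(\widehat X)\le(1+o(1))\,\sigma^2\Big(\frac KN+\frac{34\,\bar r_T}T\Big).$$

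In part (i), the procedure takes only $X$ as input. The first term is the first-order error of least squares with known loading functions. The second is the risk of kernel ridge regression with known factors and the true kernel $g(x)^\top g(x')$. The AE knows none of these objects and pays only the sum.

Lemma 1 shows that $\bar r_T/T\le CT^{-2\beta/(2\beta+K)}$. The worst-case rate thus follows without logarithms. The actual error can be much smaller. If the eigenvalues decay geometrically, it is $O(N^{-1}+T^{-1}\log T)$, even when the loadings have only the minimal smoothness required.

The next theorem shows that the bound cannot be improved at any of these DGPs.

**Theorem 2.** *Suppose the noise is Gaussian and white, and Assumptions 2, 3(b) and 4 hold with $\beta>\max(1,K/2)$. Then the oracle risk and the risk of (4) satisfy*
$$\mathcal R(\sigma^2)=(1+o(1))\,\mathcal E,\qquad \mathbb E\,\mathrm{MSE}(\widehat X)=(1+o(1))\,\mathcal E.$$

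Thus knowledge of the number of factors, their density, the eigenvalues and the entire shape of the common component has no first-order value. Revealing the loadings or the factors to the oracle would give the larger of the two terms in (1) as a lower bound. The proof shows that the terms add, because the two errors are asymptotically orthogonal.

We can also quantify the advantage over linear methods. Call an estimator *spectral* if $\widehat X(OXO')=O\widehat X(X)O'$ for all orthogonal $O,O'$. This covers every singular value shrinkage rule, and PCA with any eigenvalue-based choice of rank.

**Corollary 1.** *Under the conditions of Theorem 2, with $T\ge N$, every spectral estimator has risk at least $(1-o(1))\sigma^2r_N/N$.*

For example, if $\lambda_j\asymp j^{-a}$ with $a>1$, spectral methods cannot beat the order $N^{-(a-1)/a}$, however long the panel is. The AE has risk $O(N^{-1}+T^{-(a-1)/a})$.

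### 3.2 Recovery of the Factors and Their Number

Under the conditions of Theorem 2, $K$ is the dimension of the support of $X_t^\star$. Both $K$ and $r_T$ are therefore functions of the law of the common component. A Kolmogorov–Arnold representation cannot lower the first term of (1), and adding factors to gain smoothness cannot lower the second. In a linear model with strong factors, $r_T\to K$, and the two numbers coincide.

Consider the example $\varphi_i(x)=\Lambda_ix+\psi(x)$ of Shen and Xiu (2024). Let the bounded $\Lambda_i$ have nonvanishing dispersion, and let $\psi$ be nonlinear with smoothness $\beta>1$. The one-factor description yields the rate $N^{-1}+T^{-2\beta/(2\beta+1)}$. The linear two-factor description yields $\sigma^2(2/N+2/T)$. The efficient risk is

$$\sigma^2(1/N+2/T),$$

and (4) attains it without choosing between the descriptions.

The code also recovers the factors, with no nonparametric term in the error.

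**Corollary 2.** *Under the conditions of Theorem 1, w.o.p. there are $C$-Lipschitz maps $\mu_\ell:\mathbb R^K\to\mathbb R^K$ such that*
$$\frac1T\sum_t\|\mu_{\ell(t)}(z_t)-F_t\|^2\le\frac CN+o\Big(\frac1T\Big).$$

### 3.3 The Smoothness Threshold

Approximating $g$ to within $N^{-1/2}$ takes about $N^{K/(2\beta)}$ features. When $\beta>K/2$, there are many more series than features, and the cross-section reveals how to weight the features. This restriction cannot be removed.

**Theorem 3.** *Let $1<\beta\le K/2$, let the noise be standard Gaussian, and let $B$ be large enough. There are constants $C_0,c>0$ such that, for $T=C_0N^2$ and all large $N$,*
$$\inf_{\widehat X}\ \sup_\varphi\ \frac{\mathbb E\,\mathrm{MSE}(\widehat X)}{\mathcal E}\ge1+cN^{(K-2\beta)/(K+2\beta)}.$$
*The infimum is over all estimators. The supremum is over loadings satisfying Assumptions 2 and 4, with i.i.d. uniform factors.*

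For $\beta>1$, the bound (1) is therefore uniformly attainable if and only if $\beta>K/2$.

### 3.4 Extension to Weak and Unidentified Factors

Without Assumption 4, factors may be weak or redundant, and the image of $\varphi$ may intersect itself. Formula (1) need not describe the oracle risk. We can still compete with the oracle by placing a prior on decoders and using the posterior as the encoder.

**Theorem 4.** *Suppose the noise is Gaussian and white, and Assumptions 2 and 3(b) hold with $\beta>K/2$. There is an equivariant estimator $\widehat X^{\mathrm B}$, constructed from $X$ and $\sigma$ alone, such that*
$$\mathbb E\,\mathrm{MSE}(\widehat X^{\mathrm B})\le(1+o(1))\,\mathcal R\Big(\frac{\sigma^2}{1-1/\log N}\Big)+o\Big(\frac1N\Big).\tag{5}$$
*Moreover,*
$$(1-o(1))\frac{\sigma^2r_T}T-o\Big(\frac1N\Big)\le\mathcal R(\sigma^2)\le\mathbb E\,\mathrm{MSE}(\widehat X^{\mathrm B})\le(1+o(1))\frac{\sigma^2r_T}T+\frac{C\log^2N}N.\tag{6}$$

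The hypotheses need hold for only one representation of the DGP, and the estimator is not told which. By (6), the exact optimal risk is asymptotically $\sigma^2r_T/T$ whenever this quantity dominates $N^{-1}\log^2N$. No identification condition is required. The slight inflation of the noise in (5) is immaterial under the conditions of Theorem 2. We do not claim that $\widehat X^{\mathrm B}$ can be computed in polynomial time.

## 4 Conclusion

A nonlinear factor model has two numbers of factors: an intrinsic dimension and an effective linear rank. For pervasive factors and smoothness above the threshold, these numbers determine the optimal risk exactly, and a polynomial-time AE attains it adaptively.

The results are first-order and concern reconstruction of the observed panel. Our tuning sequences were chosen for the proofs, and the remainders vanish slowly. We have not studied finite-sample performance or gradient training of ReLU networks. Entrywise inference and the exact optimal risk below the threshold remain open.

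## Appendix: Mathematical Proofs

Write $g_t=g(F_t)$ and $G=X^\star/\sqrt N$, and let $J$ be the Jacobian of $g$. Except when analyzing estimator (4), we rescale so that $\sigma=1$.

### A.1 Preliminaries

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) has the following consequence under Assumption 1. If $\Omega$ is a fixed positive semidefinite matrix with $\|\Omega\|\le1$ and rank at most $m$, then $Y=\operatorname{vec}(U)^\top\Omega\operatorname{vec}(U)$ satisfies

$$\mathbb P\big(|Y-\mathbb EY|>C(\sqrt{mx}+x)\big)\le2e^{-x}.\tag{A1}$$

Partition $[0,1]^K$ into $k^K$ equal cubes. Let $b(x)$ collect their indicators times the monomials of degree at most $\lceil\beta\rceil$. Taylor's theorem gives a matrix $\Lambda$ with at most $Ck^K$ columns, each of norm at most $C$, such that

$$\sup_x\|g(x)-\Lambda b(x)\|\le Ck^{-\beta}.\tag{A2}$$

We also use the ridge identity

$$v^\top(I+GG^\top)^{-1}v=\min_w\big\{\|v-Gw\|^2+\|w\|^2\big\}.\tag{A3}$$

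**Lemma 1.** *Under Assumption 2, $r_m$ and $\bar r_m$ are at most $Cm^{K/(2\beta+K)}$ for $m\ge1$. If Assumption 3(b) also holds, $m\in\{N,T\}$ and $m\le T$, then $(1-o(1))r_m\le\mathbb E\bar r_m\le r_m$.*

*Proof.* By (A2), both quantities are at most $Ck^K+Cmk^{-2\beta}$. Optimizing $k$ gives the first claim.

The quantity $\bar r_m$ is a concave function of the sample second-moment matrix, so $\mathbb E\bar r_m\le r_m$. Averaging over subsamples of size $m$ reduces the lower bound to $T=m$. In that case,

$$\mathbb E\bar r_m=m\,\mathbb E\frac a{1+a},\qquad a=g_1^\top\Big(I+\sum_{s\ge2}g_sg_s^\top\Big)^{-1}g_1.$$

Operator convexity of the inverse gives $m\mathbb Ea\ge r_m$. Suppose $F_2,\dots,F_m$ satisfy Assumption 3(a). In (A3), let $w$ average over a cube of side $\eta^2$ containing $F_1$. This gives $a=o(1)$.

The exceptional event is independent of $F_1$ and has probability at most $m^{-2}$. Since $a\le\|g_1\|^2$ and $\mathbb E\|g_1\|^2\le Cr_m$, it contributes $o(r_m)$ to $m\mathbb Ea$. ∎

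**Lemma 2.** *Let $A,Z\in\mathbb R^{N\times M}$, $\Gamma=A^\top A/N$ and $S=\Gamma(I+\Gamma)^{-1}$. Let $\Pi_A$ project onto the column space of $A$, and let $1+\tau/2\le v\le1+2\tau$.*

*(a) The map $\mathcal S_v$ is 2-Lipschitz in the Frobenius norm.*

*(b) If $\|Z\|^2\le Nv$, then $\|\mathcal S_v(A+Z)-A\|_F^2\le34\,vN\operatorname{tr}S$.*

*(c) If $\|\Pi_AZ\|\le C\tau^2\sqrt N$ and $\|Z^\top Z/N-I\|\le C\tau^2$, then*
$$\|\mathcal S_v(A+Z)-A\|_F^2\le(1+O(\sqrt\tau))N\operatorname{tr}S.$$

*Proof.* (a) The odd extension $f$ of $s\mapsto(s-Nv/s)_+$ is 2-Lipschitz. For symmetric matrices $Y,Y'$ with eigenpairs $(s_i,u_i)$ and $(s_j',u_j')$,

$$\|f(Y)-f(Y')\|_F^2=\sum_{i,j}(f(s_i)-f(s'_j))^2(u_i^\top u_j')^2\le4\|Y-Y'\|_F^2.$$

Apply this to symmetric dilations.

(b) Let $A_k$ retain the $k$ singular values of $A$ above $\sqrt{Nv}$. The matrix $\mathcal S_v(A_k+Z)$ has rank at most $k$ and is within $2\sqrt{Nv}$ of $A_k$ in spectral norm. By (a),

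$$\|\mathcal S_v(A+Z)-A\|_F^2\le\big(\sqrt{8kNv}+3\|A-A_k\|_F\big)^2\le17\sum_j\min\{s_j(A)^2,Nv\}.$$

The last expression is at most $34\,vN\operatorname{tr}S$.

(c) For every vector $u$ and scalars $a,a'$, the hypotheses give

$$\|aAu+a'Zu\|^2=(1+O(\tau^2))N\big(a^2u^\top\Gamma u+a'^2\|u\|^2\big).\tag{A4}$$

Hence $(A+Z)^\top(A+Z)/N$ lies between $(1\pm C\tau^2)(I+\Gamma)$. Its eigenpairs $(s_j,u_j)$ therefore satisfy

$$u_j^\top\Gamma u_j\le(1+C\tau^2)s_j-1,\qquad u_j^\top Su_j\ge\frac{s_j-1-C\tau^2}{s_j}.$$

If $s_j>v$, the error in direction $u_j$ is $-(v/s_j)Au_j+(1-v/s_j)Zu_j$. By (A4) and $2v-v^2=1-O(\tau^2)$, its squared norm is at most

$$(1+C\tau^2)N\,\frac{s_j-1+C\tau^2}{s_j}\le(1+C\tau)N\,u_j^\top Su_j.$$

The last step uses $s_j-1\ge\tau/2$.

Let $\Pi_0$ project onto the remaining eigenvectors. Their total squared error is $N\operatorname{tr}(\Pi_0\Gamma)$, and $\|\Pi_0\Gamma\Pi_0\|\le C\tau$. Let $\Gamma_+$ be the part of $\Gamma$ with eigenvalues above $\sqrt\tau$. Then $\Gamma\preceq(1+\sqrt\tau)S+\Gamma_+$ and $\operatorname{rank}\Gamma_+\le2\operatorname{tr}S/\sqrt\tau$. Consequently,

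$$\operatorname{tr}(\Pi_0\Gamma)\le(1+\sqrt\tau)\operatorname{tr}(\Pi_0S)+C\sqrt\tau\operatorname{tr}S.$$

Adding the two contributions proves (c). ∎

### A.2 Proofs of Theorem 1 and Corollary 2

Condition on $F$. We may assume $\beta\le K+1$. Put $\alpha=\min(\beta-1,1)$. Sub-Gaussian tail bounds and a net argument give, w.o.p.,

$$\|U\|^2\le C(N+T)\le CNT/n,\qquad \max_t\|U_t\|\le C\sqrt N,\qquad \max_{s,t}|X_s^{\star\top}U_t|\le\sqrt N\log N.$$

All assertions below hold w.o.p.

**Step 1: The pilot.** The singular value threshold gives

$$\|\check PU_t\|/\sqrt N\le\frac{n^{1/4}\|X^\top U_t\|}{N\sqrt T}\le Cn^{-1/4}\log N.\tag{A5}$$

It also gives $\|(I-\check P)G\|\le2\sqrt T\,n^{-1/4}$. Let $w$ average over a cube of side $\eta^2$ containing $F_t$. Then $\|g_t-Gw\|\le C\eta^2$ and $\|w\|^2\le C/(T\eta^{2K})$. Together these bounds imply

$$\max_t\|y_t-g_t\|\le C\eta^2.\tag{A6}$$

Since $(I-\check P)X_t=U_t+\sqrt N(g_t-y_t)$, inequality (A1) yields $\widehat\sigma^2=\sigma^2+O(\eta^2)$ in case (i). In both cases, $\widehat v/\sigma^2\in[1+\tau/2,1+2\tau]$.

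**Step 2: The charts.** By (A6), the points $F_\ell$, $\ell\in\mathcal L$, are $c\eta$-separated. Thus $|\mathcal L|\le C\eta^{-K}$. By Assumption 4, at most $C$ centers lie within $3\eta$ of any $y_t$, and

$$\{t:\|F_t-F_\ell\|\le c\eta\}\subset\mathcal N_\ell\subset\{t:\|F_t-F_\ell\|\le C\eta\}.$$

For each unit vector $a$, the smaller neighborhood contains a cube of side $c\eta$ on which $|a^\top(x-F_\ell)|\ge c\eta$, after decreasing $c$. By Assumption 3(a), all $K$ singular values of $|\mathcal N_\ell|^{-1/2}(F_t-F_\ell)_{t\in\mathcal N_\ell}$ are at least $c\eta$.

The least singular value of $J$ is at least $1/B$. On $\mathcal N_\ell$,

$$y_t-y_\ell=J(F_\ell)(F_t-F_\ell)+O(\eta^{1+\alpha}).$$

Because $\eta^\alpha=o(\tau)$ and $\tau=o(1)$, the Weyl and Wedin inequalities show that each $V_\ell$ has $K$ columns and $\|V_\ell V_\ell^\top-P_\ell\|\le C\eta^\alpha$. As $\|y_t-y_{\ell(t)}\|\le2\eta$,

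$$\max_t\|\widehat P_t-P_t\|\le C\eta^\alpha.\tag{A7}$$

Put $z_t^\star=V_{\ell(t)}^\top g_t$. Within distance $C\eta$ of $F_\ell$, the matrix $V_\ell^\top J(x)$ is within $C\eta^\alpha$ of $V_\ell^\top J(F_\ell)$, which has a bounded inverse. Hence

$$\|F_t-F_s\|\le C\|z_t^\star-z_s^\star\|\quad\text{if }\ell(t)=\ell(s).\tag{A8}$$

Since $\|\tilde z_t\|\le C$, the number of features is at most $C\eta^{-K}h^{-K}\le CN/\log^3N$. The procedure therefore returns (4). With $A=X^\star Q$,

$$\widehat X_t-X_t^\star=\widehat P_tU_t-(I-\widehat P_t)\big[X^\star(I-QQ^\top)\big]_t+(I-\widehat P_t)\big[(\mathcal S_{\widehat v}(XQ)-A)Q^\top\big]_t.\tag{A9}$$

The first term is orthogonal to the other two. We bound the three terms in order.

**Step 3: Tangential noise.** By (A2), there is a fixed subspace $\mathcal V$ of dimension at most $CN^{K/(2\beta)}$ within distance $N^{-1/2}$ of every $g(x)$. Let $\Pi_{\mathcal V}$ be its projection. A unit vector in the range of $\check P$ has the form $Xw$ with $\|w\|\le n^{1/4}/\sqrt{NT}$. Its distance from $\mathcal V$ is at most $(\sqrt T+\|U\|)\|w\|\le Cn^{-1/4}$.

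Fix an $N^{-1}$-net, of size at most $(3N)^{K\dim\mathcal V}$, of the $N\times K$ matrices with columns in $\mathcal V$ and norm at most one. Round $\Pi_{\mathcal V}V_\ell$ to an element $\bar V_\ell$ of this net. Then

$$\|V_\ell-\bar V_\ell\|\le Cn^{-1/4},\qquad \max_t\|(V_\ell-\bar V_\ell)^\top g_t\|\le CN^{-1/2}.\tag{A10}$$

Since $\beta>K/2$, the summary $\mathcal D=(\mathcal L,(\bar V_\ell)_\ell)$ belongs to a fixed set of size at most $\exp(N^{1-c})$.

Write $\bar P_t=\bar V_{\ell(t)}\bar V_{\ell(t)}^\top$. By (A10),

$$\sum_t\|(\widehat P_t-\bar P_t)U_t\|^2\le C|\mathcal L|\,n^{-1/2}\|U\|^2=o(N+T).$$

Apply (A1) to each fixed value of $\mathcal D$ and each fixed labeling with $\max_t\|\bar P_t-P_t\|\le C\eta^\alpha$. A union bound gives

$$\sum_t\|(\bar P_t-P_t)U_t\|^2\le C\eta^{2\alpha}\big(N+T\log(1/\eta)\big)=o(N+T).$$

Also $\sum_t\|P_tU_t\|^2=\kappa T+o(T)$ by (A1). Therefore

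$$\sum_t\|\widehat P_tU_t\|^2\le\kappa T+o(N+T).\tag{A11}$$

Corollary 2 now follows. By (A8), the assignment $z_t^\star\mapsto F_t$ on each chart extends to a $C$-Lipschitz map, and $\|z_t-z_t^\star\|=\|\widehat P_tU_t\|/\sqrt N$.

**Step 4: Approximation error.** Put $\delta_t=\|\tilde z_t-z_t^\star\|$. By (A5) and (A11),

$$\max_t\delta_t\le N^{-c},\qquad N\sum_t\delta_t^2\le C\tau^{-16}(N+T).$$

Fix a cell, with chart matrix $V$, and choose a period $s$ in it with the smallest $\delta_s$. For $t$ in this cell, (A8) gives $\|F_t-F_s\|\le C(h+\delta_t)$.

Let $f$ be the Taylor polynomial of $g$ at $F_s$ of degree $\lfloor\beta\rfloor\le K$. The map $V^\top f$ has a local analytic inverse with bounded derivatives of every fixed order. Let $q$ be the Taylor polynomial of the same degree, at $z_s^\star$, of $(I-VV^\top)f\circ(V^\top f)^{-1}$. Its coefficients are bounded, and

$$\|(I-VV^\top)g_t-q(z_t^\star)\|\le C\|F_t-F_s\|^\beta.$$

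Its Jacobian at $z_s^\star$ is $(I-VV^\top)J(F_s)(V^\top J(F_s))^{-1}$, which has norm at most $C\eta^\alpha$ by (A7). Thus

$$\|(I-VV^\top)g_t-q(\tilde z_t)\|\le C(h+\delta_t)^\beta+C(\eta^\alpha+h+\delta_t)\delta_t\le Ch^\beta+C\eta^\alpha\delta_t.$$

On this cell, $\widehat P_t=VV^\top$ is constant and $QQ^\top$ performs least squares on polynomials in $\tilde z_t$. Summing over cells, the total squared norm of the second term in (A9) is at most

$$CNTh^{2\beta}+C\eta^{2\alpha}\tau^{-16}(N+T)=o(N+T).\tag{A12}$$

**Step 5: A short description of the features.** We claim that $Q$ belongs to a set $\mathcal Q$ that depends only on $X^\star$, $\varphi$ and the uniform variables, with

$$\log|\mathcal Q|\le\Delta:=\tau^7(N+T).\tag{A13}$$

Define $\bar\ell(t)=\arg\min_{\ell\in\mathcal L}\{\|g_t-g_\ell\|+\eta u_{t\ell}\}$. By (A6), $\ell(t)\ne\bar\ell(t)$ requires the criteria of two centers within $3\eta$ of $y_t$ to differ by at most $C\eta^2$. Given $X$, this has probability at most $C\eta$, independently over $t$. Hence at most $C\eta T$ labels differ. Given $\mathcal D$, there are at most $\exp\{C\eta T\log(1/\eta)\}$ ways to specify these changes.

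Given $\mathcal D$ and the labels, define $\bar z_t=\bar V_{\ell(t)}^\top g_t$. To specify $\tilde z$, it suffices to give the integers

$$d_{tk}=\operatorname{floor}(z_{tk}/\rho+u'_{tk})-\operatorname{floor}(\bar z_{tk}/\rho+u'_{tk}).$$

Given $X$ and the labels, these integers are independent. Each takes at most two adjacent values, and $\mathbb E|d_{tk}|=|z_{tk}-\bar z_{tk}|/\rho$. By (A10), $\|z_t-\bar z_t\|\le(C+\|\widehat P_tU_t\|)/\sqrt N$. So (A11) and Hoeffding's inequality give

$$\sum_{t,k}|d_{tk}|\le m:=\lceil C\tau^8(N+T)\rceil.$$

There are at most $2^m\binom{KT+m}m\le\exp\{C\tau^8\log(1/\tau)(N+T)\}$ such arrays. Multiplying by the numbers of summaries and label changes proves (A13). We keep in $\mathcal Q$ only matrices with at most $CN/\log^3N$ columns.

**Step 6: Shrinkage error.** Condition on the uniform variables, so that $\mathcal Q$ is fixed and the law of $U$ is unchanged. Consider case (i). Fix $Q\in\mathcal Q$ and an $M\times k$ matrix $W$ with orthonormal columns. Then

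$$\mathbb E\|UQW\|_F^2=\sigma^2Nk,\qquad \mathbb E\|\Pi_AUQW\|_F^2\le BMk.$$

Take a net of such $W$ with mesh $(NT)^{-3}$, which has size $\exp(CMk\log N)$. Apply (A1) with rank $Nk$ and $x=2\Delta+CMk\log N$. Use $M\le CN/\log^3N$ and $C\sqrt{Nkx}\le\tau^4Nk/2+Cx/\tau^4$. Simultaneously for all $Q$, $k$ and $W$, we obtain

$$\|\Pi_AUQW\|_F^2\le\tau^4Nk+C\Delta/\tau^4,$$

$$\Big|\|(I-\Pi_A)UQW\|_F^2-\sigma^2Nk\Big|\le\tau^4Nk+C\Delta/\tau^4.$$

Clip the squared singular values of $\Pi_AUQ$ to $[0,\tau^4N]$. Clip the $M$ squared singular values of $(I-\Pi_A)UQ$ to $[(\sigma^2-\tau^4)N,(\sigma^2+\tau^4)N]$, choosing its left singular vectors in the range of $I-\Pi_A$. Let $Z$ be the sum of the two clipped matrices.

In the preceding bounds, let $W$ collect the right singular vectors clipped at one endpoint. Since $(s-s')^2\le|s^2-s'^2|$ for $s,s'\ge0$, we get

$$\|UQ-Z\|_F^2\le C\Delta/\tau^4=o(N+T).$$

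By construction, $\|\Pi_AZ\|\le\tau^2\sqrt N$ and $\|Z^\top Z/N-\sigma^2I\|\le2\tau^4$. The singular values of $A$ are at most those of $X^\star$. Lemma 2(a) and (c), applied after division by $\sigma$, yield

$$\|\mathcal S_{\widehat v}(XQ)-A\|_F^2\le(1+o(1))\sigma^2N\bar r_T+o(N+T).\tag{A14}$$

In case (ii), $\mathbb E\|UQW\|_F^2\le\sigma^2Nk$, and we clip only from above. Then $\|Z\|^2\le(\sigma^2+2\tau^4)N\le N\widehat v$. Lemma 2(b) gives (A14) with the factor 34, and $\kappa\le K\sigma^2$.

Finally, Assumptions 3(a) and 4 imply $\|G\|_F^2\ge cT$. Hence $\bar r_T\ge\|G\|_F^2/(\sigma^2+\|G\|_F^2)\ge1/2$, and every $o(N)$ remainder is $o(N\bar r_T)$. Substituting (A11), (A12) and (A14) into (A9) completes the proof. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

We use two integration-by-parts arguments of van Trees type (see Gill and Levit, 1995).

**Lemma 3.** *Let $A$ be a fixed matrix with $N$ rows and singular values $d_j$. Put $r=\sum_jd_j^2/(N+d_j^2)$. Observe $OA+U$, where $O$ is uniform on the orthogonal group and $U$ is standard Gaussian. For $0<\epsilon\le1$, every estimator of $OA$ has expected squared Frobenius error at least*
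$$(1-\epsilon)Nr-r-2r^2/\epsilon.$$

*Proof.* By a singular value decomposition, the signal columns may be taken to be $d_jo_j$, where $o_j$ are the columns of $O$. Pad $(d_j)$ with zeros to length $N$. It suffices to consider the posterior mean, which is bounded. Let $e_j$ be its error in column $j$.

For $k\ne j$, rotate $O$ with velocities $\dot o_j=o_k$ and $\dot o_k=-o_j$. The score of this motion is

$$s_{jk}=d_j\,o_k^\top U_j-d_k\,o_j^\top U_k.$$

The motion preserves the law of $O$, so it leaves $\mathbb E[o_k^\top\widehat X_j]$ unchanged. Differentiating gives $\mathbb E[e_j^\top(s_{jk}o_k-o_j)]=d_j$.

Sum over the $m$ indices $k\ne j$ with $d_k^2\le\epsilon N$. We have $N-1-2r/\epsilon\le m\le N$, and

$$\mathbb E\Big\|\sum_k(s_{jk}o_k-o_j)\Big\|^2\le m(d_j^2+\epsilon N+m).$$

By Cauchy–Schwarz,

$$\mathbb E\|e_j\|^2\ge\frac{md_j^2}{d_j^2+\epsilon N+m}\ge\frac{N-1-2r/\epsilon}{1+\epsilon}\cdot\frac{d_j^2}{N+d_j^2}.$$

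Summing over $j$ proves the lemma. ∎

**Lemma 4.** *Let the noise be standard Gaussian, and let Assumptions 2 and 3(b) hold with $\beta>1$. Let $H:[0,1]^K\to\mathbb R^{N\times K}$ be Lipschitz and zero on the boundary. For a bounded estimator with error $e_t$ in period $t$,*
$$\mathbb E[e_t^\top HJ^\top U_t]=\mathbb E\operatorname{tr}(H^\top J)-N^{-1/2}\,\mathbb E\big[e_t^\top\operatorname{div}(pH)/p\big].$$
*Here the functions are evaluated at $F_t$, and the divergence is taken row by row.*

*Proof.* Let $\phi$ be the standard Gaussian density. For fixed data, the vector field

$$x\mapsto p(x)\,\phi\big(X_t-\sqrt Ng(x)\big)\,H(x)^\top\big(\widehat X_t-\sqrt Ng(x)\big)$$

vanishes on the boundary, so its divergence integrates to zero. Expand the divergence and integrate over the data. ∎

*Proof of Theorem 2.* Estimator (4) always satisfies $\|\widehat X\|_F\le2\|X\|_F$. The exceptional events in Theorem 1 therefore contribute $o(1/N)$ to its risk. By Lemma 1, this risk is at most $(1+o(1))\mathcal E$. Since the estimator is equivariant, it remains to prove $\mathcal R\ge(1-o(1))\mathcal E$.

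Replace $\varphi$ by $O\varphi$, with $O$ uniform. Write $\|\cdot\|_2$ for the root mean squared Euclidean or Frobenius norm. Define

$$e=\mathbb E[X^\star\mid X]-X^\star,\qquad e'=\mathbb E[X^\star\mid X,F]-X^\star,\qquad R=\|e\|_2^2,\qquad R_0=N\,\mathbb E\bar r_T.$$

Let $\mathcal P$ apply $P_t$ to column $t$ of a matrix. Orthogonality of conditional expectations gives

$$R=\|e'\|_2^2+\|e-e'\|_2^2\ge\|e'\|_2^2+\big(\|\mathcal Pe\|_2-\|\mathcal Pe'\|_2\big)^2.\tag{A15}$$

*The error with known factors.* Apply Lemma 3 given $F$, with $\epsilon=\eta$. As $\beta>K/2$, Lemma 1 gives $\bar r_T^2\le CT^{1-c}$. Thus

$$\|e'\|_2^2\ge R_0-o(R_0+T).\tag{A16}$$

This bound uses neither Assumption 4 nor $\beta>1$.

*This error is almost normal to the tangent spaces.* Put $S=G^\top G(I+G^\top G)^{-1}$, which depends only on $F$, and $W=(I+GG^\top)^{-1}$. The estimator $XS$ has error $e''=US-WX^\star$, with

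$$\|e''\|_2^2=N\,\mathbb E\operatorname{tr}\{S^2+S(I-S)\}=R_0.$$

By (A16), $\|e''-e'\|_2^2=R_0-\|e'\|_2^2=o(R_0+T)$.

Suppose Assumption 3(a) holds. Take a cube of side $\eta^2$ containing $F_t$, and translate it by $\pm\eta$ in coordinate $k$, staying inside $[0,1]^K$. The difference of the two averages of $g_s$, divided by $\pm\eta$, approximates $\partial_kg(F_t)$ within $C\eta^\alpha$. Its weights satisfy $\|w\|^2\le C/(T\eta^{2K+2})$. By (A3) and Assumption 4, $v^\top Wv=o(1)$ for every unit tangent vector $v$.

Now $(v^\top WX_t^\star)^2\le(v^\top Wv)(X_t^{\star\top}WX_t^\star)$ and $\sum_tX_t^{\star\top}WX_t^\star=N\bar r_T$. Since Assumption 3(a) holds w.o.p., $\|\mathcal P(WX^\star)\|_2^2=o(R_0+T)$. Also $\|\mathcal P(US)\|_2^2=K\,\mathbb E\operatorname{tr}S^2\le KR_0/N$. Consequently,

$$\|\mathcal Pe'\|_2^2=o(R_0+T).\tag{A17}$$

*The tangential error.* Condition on $O$. Interpolate $J(J^\top J)^{-1}$ multilinearly on a grid of mesh of order $\eta$. The interpolant $H_0$ is $C/\eta$-Lipschitz and has uniform error $o(1)$. Apply Lemma 4 to $H=\chi H_0$, where

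$$\chi(x)=\min\{1,\operatorname{dist}(x,\partial[0,1]^K)/\eta\}.$$

Its right side is at least $K-o(1)-o(1)\|e_t\|_2$. Since $J(J^\top J)^{-1}J^\top=P_t$ and $\|P_tU_t\|_2=\sqrt K$, its left side is at most $\sqrt K\,(\|P_te_t\|_2+o(1)\|e_t\|_2)$. Averaging over $O$ and combining the periods gives

$$\|\mathcal Pe\|_2\ge\sqrt{KT}-o\big(\sqrt{T+R}\big).\tag{A18}$$

Substituting (A16)–(A18) into (A15) yields $R\ge(1-o(1))(KT+R_0)$. Lemma 1 completes the proof. ∎

*Proof of Corollary 1.* Given $F$, the risk of a spectral estimator is unchanged when $X^\star$ is multiplied on the right by an orthogonal matrix. Lemma 3, applied to $X^\top$ with $\epsilon=\eta$, bounds its total squared error below by $(1-\eta)T\bar r_N-\bar r_N-2\bar r_N^2/\eta$. By Lemma 1, $\bar r_N\le C\sqrt N$ and $\mathbb E\bar r_N=(1-o(1))r_N$. Divide by $NT$. ∎

### A.4 Proof of Theorem 3

Let $m=\operatorname{floor}(N/(2K))$. For each $k\in[K]$, let $m$ series have loading $\varphi_i(x)=x_k$. These linear series ensure Assumption 4.

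For the remaining series, of which there are at least $N/2$, use the bump construction of Stone (1982). Let $1/h=\lceil T^{1/(2\beta+K)}\rceil$, and fix a nonzero smooth $\psi$ supported in $(0,1)^K$. With independent uniform signs $\epsilon_{ij}$, set

$$\varphi_i(x)=h^\beta\sum_{j\in\{0,\dots,1/h-1\}^K}\epsilon_{ij}\,\psi(x/h-j).$$

Assumption 2 holds for large $B$. We bound the Bayes risk on the two groups of series separately.

For the bump series, reveal $F$. Each sign is then observed in an independent scalar Gaussian experiment with signal-to-noise ratio $\nu_j=h^{2\beta}\sum_t\psi(F_t/h-j)^2$. W.o.p., all $\nu_j$ lie in $[c,C]$. Each sign therefore contributes at least $c$ to the total squared error. These series contribute at least $c_0T^{-2\beta/(2\beta+K)}$ to the risk, with $c_0$ independent of $C_0$.

For the linear series, reveal the signs. Let $J_0$ be $J$ with the bump rows set to zero, so that $J_0^\top J_0=(m/N)I$. Apply Lemma 4 with $H=\chi(N/m)J_0$. We have

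$$\mathbb E\operatorname{tr}(H^\top J)=K-o(1),\qquad \|H\|^2\le N/m,\qquad \mathbb E\|J^\top U_t\|^2=Km/N+O(h^{2\beta-2}).$$

Since $\beta>1$, Cauchy–Schwarz shows that these series have expected squared error at least $K-o(1)$ in each period.

With $T=C_0N^2$, the Bayes risk is thus at least

$$N^{-1}\big\{K-o(1)+c_0C_0^{-1/2}N^{(K-2\beta)/(K+2\beta)}\big\}.$$

Every DGP has $r_T\le N$, so $\mathcal E\le(K+1/C_0)/N$. Choose an integer $C_0$ with $c_0C_0^{-1/2}\ge2/C_0$. ∎

### A.5 Proof of Theorem 4

We use the following identity (Verdú, 2010). Let $P$ and $\pi$ be compactly supported laws of a finite-dimensional signal, observed in Gaussian white noise of variance $1/\gamma$. Let $m_\pi(\gamma)$ be the expected total squared error, under $P$, of the posterior mean computed from $\pi$. If $P^X$ and $\pi^X$ are the laws of the observation at $\gamma=1$, then

$$\mathrm{KL}(P^X\|\pi^X)=\frac12\int_0^1\{m_\pi(\gamma)-m_P(\gamma)\}\,d\gamma.\tag{A19}$$

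The integrand is nonnegative. Below, $P$ is the law of $OX^\star$ with $O$ uniform.

**The estimator.** Define a prior $\pi$ by the following draws, each independent of the others given the dimensions already drawn.

1. Draw $K',d,k,l$ uniformly from $[NT]$, and $r$ uniformly from $\{0,\dots,N\}$.
2. Let $b(x)\in\mathbb R^M$ collect the monomials of degree at most $d$ times the indicators of $k^{K'}$ equal subcubes of $[0,1]^{K'}$. Draw the entries of $W\in\mathbb R^{r\times M}$ uniformly from $N^{-2}\mathbb Z\cap[-N,N]$.
3. Draw a histogram density $q$ on $l^{K'}$ equal subcubes, with heights proportional to uniform draws from $[T^2]$.
4. Draw $F_t$ i.i.d. from $q$. The signal is $\sqrt N\,O_rWb(F_t)$, where $O_r$ consists of the first $r$ columns of a uniform orthogonal matrix.

Draw $\gamma$ uniformly from $[1-\eta,1]$ and add independent Gaussian noise of variance $1/\gamma-1$ to $X$. Let $\widehat X^{\mathrm B}$ be the posterior mean under $\pi$ at noise variance $1/\gamma$. This estimator is equivariant in distribution. By (A19),

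$$NT\,\mathbb E\,\mathrm{MSE}(\widehat X^{\mathrm B})\le\frac1\eta\int_{1-\eta}^1m_P(\gamma)\,d\gamma+\frac2\eta\,\mathrm{KL}(P^X\|\pi^X).\tag{A20}$$

We will show that

$$\mathrm{KL}(P^X\|\pi^X)\le CN^{-c}(T+Nr_T).\tag{A21}$$

**A component of the prior.** Fix $\theta>0$ with $2\beta(1-2\theta)>K$. Take

$$K'=K,\qquad d=\lceil\beta\rceil,\qquad k=\lceil N^{(1-2\theta)/K}\rceil,\qquad l=\lceil T^{1/(2K)}\rceil.$$

Then $M\le CN^{1-2\theta}$ and $Nk^{-2\beta}\le N^{-c}$. Set

$$r=\min\big(M,\#\{j:T\lambda_j>N^{-\theta}\}\big)\le2N^\theta r_T.$$

In the eigenbasis of $\mathbb E[g_tg_t^\top]$, split $g$ into its first $r$ coordinates $g^+$ and its remaining coordinates $g^-$. Rounding the coefficients in (A2) gives an admissible $W$ with

$$N\sup_x\|g^+(x)-Wb(x)\|^2\le CN^{-c}.$$

Give each histogram cube the weight $\lceil Tp(x)\rceil$, where $x$ is its center. Then $p/q=1+O(1/l)$, so $\mathrm{KL}(p\|q)\le C/l$.

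These choices have prior probability at least $\exp\{-C(rM+\sqrt T)\log N\}$. The negative logarithm of this probability and $T\,\mathrm{KL}(p\|q)$ are both bounded by the right side of (A21). By the chain rule and data processing, it remains to bound the expected divergence between $P^X$ and this component, given $F$.

**The conditional divergence.** Condition also on $O_r$, which can only increase the divergence. Along the range of $O_r$, the two laws are Gaussian shifts, with divergence at most $CN^{-c}T$.

On the orthogonal complement, the component produces pure noise. The law $P^X$ produces $O'A+U'$, where $A=\sqrt N(g^-(F_t))_t$ and $O'$ is uniform of order $N-r\ge N/2$. Call the divergence of these two laws $D$.

If $r=M$, convexity and (A2) give

$$\mathbb ED\le\tfrac12\mathbb E\|A\|_F^2=\tfrac12NT\sum_{j>M}\lambda_j\le CN^{-c}T.$$

If $r<M$, we use a second-order bound. The inequality $\mathrm{KL}\le\log(1+\chi^2)$ gives

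$$D\le\log\mathbb E_{O'}\exp\operatorname{tr}(O'AA^\top)\le C\|AA^\top\|_F^2/N.$$

To verify the last inequality, realize $O'$ as the polar factor of a square standard Gaussian matrix $Z$. Then $\mathbb E[Z\mid O']=aO'$, where $a$ is the mean singular value of $Z$. We have $a\ge c\sqrt N$, because the singular values sum to at least $\|Z\|_F^2/\|Z\|$. Jensen's inequality and the Gaussian moment generating function give the bound.

Since $r<M$, we have $T\lambda_j\le N^{-\theta}$ for $j>r$, and hence $T\sum_{j>r}\lambda_j\le2r_T$. Independence of the factors yields

$$\mathbb ED\le CN\Big(T^2\sum_{j>r}\lambda_j^2+T\,\mathbb E\|g^-(F_1)\|^4\Big)\le CNr_T\Big(N^{-\theta}+\sup_x\|g^-(x)\|^2\Big).$$

By Lemma 1, $\mathbb E\|g^-(F_1)\|^2\le2r_T/T\le CN^{-c}$. The function $g^-$ is Hölder continuous and $p\ge1/B$, so its supremum is also at most $CN^{-c}$, with a smaller $c$. This proves (A21).

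**Completion.** The first inequality in (6) follows from (A16) and Lemma 1. The second follows from equivariance. Since $m_P$ is nonincreasing, (A20) and (A21) give

$$\mathbb E\,\mathrm{MSE}(\widehat X^{\mathrm B})\le\mathcal R\big(1/(1-\eta)\big)+o(1/N+r_T/T).$$

The first inequality in (6) and the monotonicity of $\mathcal R$ turn this into (5).

For the last inequality in (6), apply (A19) with true law $P(\cdot\mid F)$ and prior $P$, and average over $F$. The averaged divergence is the mutual information $I(F;X)$. With known factors, the estimator $XS$ of Section A.3 has expected total squared error at most $Nr_T/\gamma$. Hence

$$\frac1\eta\int_{1-\eta}^1m_P(\gamma)\,d\gamma\le\frac{Nr_T}{1-\eta}+\frac2\eta\,I(F;X).$$

Finally, $I(F;X)\le I(F;X\mid O)=T\,I(F_1;X_1\mid O)\le CT\log N$. For the last step, compare the law of $X_1$ given $(F_1,O)$ with the uniform mixture over a grid of factor values of mesh $N^{-1/\min(\beta,1)}$. The grid has at most $N^C$ points, and the nearest one is at divergence $O(1)$. Substituting into (A20) proves (6). ∎
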